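\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\B}{\mathcal B}
\newcommand{\HH}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}
\newcommand{\TT}{\mathcal T}
\newcommand{\D}{\mathcal D}
\newcommand{\NN}{\mathcal N}
\newcommand{\tO}{\widetilde O}
\newcommand{\sn}{\mathsf s}
\newcommand{\fb}{\mathfrak b}
\newcommand{\ii}{{\rm i}}

\begin{document}

\title{Mesh Dependence of the Two-level Restricted Additive Schwarz Preconditioner based on MS-GFEM:\\ Lower Bounds for Helmholtz Problems in a Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
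\maketitle

\begin{abstract}
We study the two-level Schwarz preconditioner for Helmholtz problems of [C.~Ma, C.~Alber, R.~Scheichl, and Y.~Zhang, arXiv 2409.06533], which combines local impedance solves with a multiscale spectral generalized finite element (MS-GFEM) coarse space. Its convergence rate is bounded by a multiple of $\Lambda=\rho(kh)^{-1/2}$, where $\rho$ is the eigenvalue tolerance, $k$ the wavenumber and $h$ the mesh size. The factor $(kh)^{-1/2}$ has been regarded as pessimistic.

We prove that it cannot be removed. For every $\gamma>0$ we construct problems with $\rho\sim k^{-1}$ and $h\sim k^{-1-\gamma}$ that meet the stability and resolution conditions of the theory, and on which the spectral radius of the iteration equals $\Lambda\sim k^{-1+\gamma/2}$ up to a power of $\log k$. For $\gamma\le2$ the same holds for the worst-case GMRES rate over a number of steps of order $k^{1/3}$. For $\gamma>2$ the iteration diverges, and either GMRES stagnates for a number of steps that grows like a power of $k$ or the preconditioner is singular. The examples use bilinear elements on a sound-hard or weakly absorbing channel of width $\sim(k\log k)^{-1}$, with the standard hat partition of unity and coefficients arbitrarily close to constants. The cause is an ill-conditioned coarse basis. Conversely, for general $L^\infty$-coefficients and under the same type of stability conditions, we show that the factor is paid only once if the basis is well conditioned and the local spaces are accurate in the unweighted energy norm.
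\end{abstract}

\noindent{\bf MSC Classes:} {\tt 65N30, 65N55, 65F10}

\section{Introduction}
Two-level Schwarz methods for the Helmholtz equation combine independent subdomain solves with a global coarse solve. The local problems usually carry impedance conditions, and a successful way to build the coarse space is to glue local Helmholtz solutions with a partition of unity. In heterogeneous media the fine mesh must resolve the coefficients as well as the waves, so the mesh size $h$ may be far below the wavelength. It is therefore important to know how convergence depends on $h$.

Hu and Li \cite{HL} analysed such a method with a coarse space obtained from local eigenproblems. Ma, Alber, Scheichl and Zhang \cite{MASZ} derived an oversampled version from the multiscale spectral generalized finite element method (MS-GFEM) of \cite{MAS}, following the treatment of coercive problems in \cite{SMS}. For subdomains of size $\sim k^{-1}$ and an eigenvalue tolerance $\rho\lesssim(kC_{\mathtt{stab}})^{-1}$, where $C_{\mathtt{stab}}$ is the stability constant of the problem, they bound the rates of both the Richardson iteration and GMRES by a multiple of
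\begin{equation}\label{eq:Lambda}
\Lambda:=\rho\,(kh)^{-1/2}.
\end{equation}
With $\rho\sim k^{-1}$ and $h\sim k^{-1-\gamma}$, this is $k^{-1+\gamma/2}$.

The factor $(kh)^{-1/2}$ goes back to \cite[Lemma 4.4]{HL}. It arises because the local test functions are extended by zero node by node. It reappears in the recent analysis of edge multiscale coarse spaces \cite{FGLW}, and as $(H/h)^{1/2}$, with $H$ the subdomain size, when the impedance parameter is modified \cite{FGLL}. It can be avoided by changing the method, either by using Dirichlet local problems \cite[Remark 2.22]{MASZ} or by cutting off the residual \cite{GS}. For the unchanged method, the experiments in \cite{MASZ} show no sign of it. That paper calls the factor pessimistic (Remark 2.14), suggests that the resulting loss $k^{\gamma/2}$ might be avoided, and describes the rate as mesh independent in its abstract. The one-level theory on strips \cite{GGS}, which is carried out in a norm of impedance data, points in the same direction.

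A lower bound for a single step would not decide this question, because a large operator norm may be transient. We are not aware of an earlier lower bound for the asymptotic rate or for GMRES with this preconditioner. In this paper we show that the factor can be paid at every step, and we give conditions under which it is paid only once.

Our main result, Theorem~\ref{thm:main}, concerns a channel of length $1$ and width $\sim(k\log k)^{-1}$, with a sound-hard or weakly absorbing boundary and bilinear elements. The subdomains are uniform strips of length $\sim k^{-1}$ with generous overlap and oversampling, and $C_{\mathtt{stab}}\lesssim1$, $\rho\sim k^{-1}$, $h\sim k^{-1-\gamma}$. For every $\gamma>0$ and a sequence $k\to\infty$, we construct problems whose error propagation operator $T$ has spectral radius
\[
\operatorname{spr}(T)\gtrsim \frac{\Lambda}{(\log k)^{5/2}},
\]
and we prove a corresponding lower bound for GMRES. The partition of unity can be taken to be the standard hat functions, with coefficients arbitrarily close to constants. Alternatively, the coefficients can be constant, with a partition of unity arbitrarily close to the hat functions. So the exponent $-1+\gamma/2$ is sharp, and for $\gamma>2$ the iteration diverges. On the same problems the variant with Dirichlet local solves converges at the rate $O(k^{-1})$.

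In the other direction, Theorem~\ref{thm:upper} bounds the asymptotic rate for general $L^\infty$-coefficients by $C(\rho_*+\kappa\rho)$. Here $\rho_*$ is the local approximation error without the partition of unity weight, and $\kappa$ is the stability constant of the coarse basis. No explicit power of $h$ appears. The reason is that weighted local solutions have bounded discrete fluxes, even in rough media.

The lower bound therefore needs a function with a large flux, and we make the coarse correction produce one. It is classical that spaces built on hat functions can have linearly dependent or ill-conditioned generators \cite{BM,BB}. By skewing the hat functions slightly, we obtain near-dependences that are exponentially localized, like the zero mode at a domain wall of a dimerized chain \cite{SSH}. A tiny perturbation then turns each of them into a coarse function of our choice. We choose it to have one part that detects the error left by the local solves, and one part, two elements wide, that regenerates this error.

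Section~\ref{sec:method} recalls the preconditioner and proves the upper bound. Section~\ref{sec:lower} contains the construction and the lower bounds. Section~\ref{sec:concl} discusses what remains open.

\section{The MS-GFEM preconditioner for discretized Helmholtz problems}\label{sec:method}

\subsection{Problem formulation and discretization}
Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a Lipschitz polytope. Let $A\in L^\infty$ be real, symmetric and uniformly elliptic, let $V$ be bounded above and below by positive constants, and let $\beta\ge0$ be bounded. For $D\subset\Omega$ we set
\begin{gather*}
\B_D(u,v)=\int_D\big(A\nabla u\cdot\nabla\bar v-k^2V^2u\bar v\big)-\ii k\int_{\partial D\cap\partial\Omega}\beta u\bar v,\\
|v|_D^2=\int_DA\nabla v\cdot\nabla\bar v,\qquad \|v\|_D^2=|v|_D^2+k^2\|Vv\|_{L^2(D)}^2,
\end{gather*}
and we omit the subscript when $D=\Omega$. The inner product of $\|\cdot\|$ is $\langle\cdot,\cdot\rangle$. The constant $C_{\mathtt{stab}}$ is a bound for the solution operator of $\B(u,v)=(f,v)_{L^2}$, from $L^2(\Omega)$ to the norm $\|\cdot\|$.

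Let $U_h$ be a Lagrange space of fixed degree on a shape-regular, quasi-uniform mesh of simplices or quadrilaterals, with nodal interpolant $I_h$. The matrix of $\B$ on $U_h$ is $\mathbf B$. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $h$, $k$, $\rho$ and the number of subdomains, and $a\sim b$ if $a\lesssim b\lesssim a$.

\subsection{Two-level RAS preconditioner}
We recall the method of \cite{MASZ}. The overlapping subdomains $\omega_i$ and the oversampling domains $\omega_i^*\supset\omega_i$ are unions of elements, and $\Gamma_i=\partial\omega_i^*\cap\Omega$. The functions $0\le\chi_i\le1$ form a Lipschitz partition of unity with $\operatorname{supp}\chi_i\subset\overline{\omega_i}$, and $P_iv=I_h(\chi_iv)$. Let $U_{h,0}(\omega_i^*)$ consist of the functions in $U_h(\omega_i^*)$ that vanish on $\Gamma_i$, and let
\[
\HH_i=\{v\in U_h(\omega_i^*):\ \B_{\omega_i^*}(v,w)=0\quad\forall w\in U_{h,0}(\omega_i^*)\}.
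\]
The local space $S_i\subset\HH_i$ is spanned by the eigenfunctions with $\lambda>\rho^2$ of
\begin{equation}\label{eq:evp}
\langle P_i\phi,P_iv\rangle=\lambda\int_{\omega_i^*}A\nabla\phi\cdot\nabla\bar v\qquad\forall v\in\HH_i.
\end{equation}
If $\Pi_i:\HH_i\to S_i$ is the orthogonal projection with respect to $|\cdot|_{\omega_i^*}$, then
\begin{equation}\label{eq:tol}
\|P_i(v-\Pi_iv)\|\le\rho\,|v|_{\omega_i^*}\qquad\forall v\in\HH_i.
\end{equation}
The coarse space is $S=\sum_iP_iS_i$, and $\pi_S$ is the Galerkin projection onto $S$ with respect to $\B$.

The local solves use $\B_i(u,v)=\B_{\omega_i^*}(u,v)-\ii k\int_{\Gamma_i}Vu\bar v$, with $V$ evaluated from inside $\omega_i^*$. Let $E_i:U_h(\omega_i^*)\to U_h$ set the nodal values outside $\overline{\omega_i^*}$ to zero. The error $q_iv\in\HH_i$ of the $i$th local solve is defined by
\begin{equation}\label{eq:q}
\B_i(q_iv,w)=\B_i(v,w)-\B(v,E_iw)\qquad\forall w\in U_h(\omega_i^*).
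\end{equation}
The preconditioner $\mathbf M^{-1}$ of \cite{MASZ} has the error propagation operator
\begin{equation}\label{eq:T}
T=I-\mathbf M^{-1}\mathbf B=(I-\pi_S)\sum_iP_iq_i.
\end{equation}
Starting from a preconditioned residual $r_0$, step $j$ of GMRES minimizes the norm of $p(T)r_0$ over the polynomials $p$ of degree at most $j$ with $p(1)=1$.

\subsection{Convergence theory}
Let $\Sigma_i$ be the union of the elements that touch $\overline{\Gamma_i}$.

\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] $kh\le1$, $\|\nabla\chi_i\|_{L^\infty}\lesssim k$, and each set $\omega_i^*\cup\Sigma_i$ meets a bounded number of the others.
\item[(ii)] $\B$ and the $\B_i$ are uniformly bounded, the $\B_i$ are uniformly inf-sup stable on $U_h(\omega_i^*)$, and $\|\pi_S\|\lesssim1$.
\item[(iii)] $\|v\|_{L^2(\Sigma_i\cap D)}^2\lesssim(h/k)\|v\|_D^2$ for all $v\in H^1(D)$, where $D$ is $\omega_i^*$ or any $\omega_j$.
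\end{itemize}
\end{assumption}

Part (ii) collects the stability properties on which \cite{MASZ} rests. Part (iii) is a trace inequality integrated across a layer. It holds if the subdomains and oversampling domains are uniformly Lipschitz with diameter $\sim k^{-1}$.

We measure errors by $\NN(v)=(\sum_i\|q_iv\|_{\omega_i^*}^2)^{1/2}$. The first estimate below is that of \cite{HL}. The second shows that the loss does not occur for glued local solutions.

\begin{lemma}\label{lem:flux}
Under Assumption~\ref{ass}, for all $v\in U_h$ and $u_j\in\HH_j$,
\[
\NN(v)\lesssim(kh)^{-1/2}\|v\|,\qquad \NN\Big(\sum_jP_ju_j\Big)\lesssim\Big(\sum_j\|u_j\|_{\omega_j}^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:q} and (ii), $\NN(v)\lesssim\|v\|+\sup|\sum_i\B(v,E_iw_i)|$, where the supremum is over $\sum_i\|w_i\|_{\omega_i^*}^2\le1$. Let $\psi=E_iw$. Equivalence with nodal norms, (iii) and an inverse estimate give
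\begin{equation}\label{eq:ext}
\|\psi\|_{L^2(\Sigma_i)}\lesssim(h/k)^{1/2}\|w\|_{\omega_i^*},\qquad \|\psi\|_{\Sigma_i}\lesssim(kh)^{-1/2}\|w\|_{\omega_i^*}.
\end{equation}
This proves the first estimate.

Since $\|P_ju\|\lesssim\|u\|_{\omega_j}$, the second follows by finite overlap once we show that $|\B(P_ju,\psi)|\lesssim\|u\|_{\omega_j}\|w\|_{\omega_i^*}$ for $u\in\HH_j$. We have $\B_{\omega_j^*}(u,P_j\psi)=0$. On an element $K$, let $\theta_K$ be $\chi_j$ minus one of its values on $K$, so that $|\theta_K|\lesssim kh$. The subtracted constants cancel in
\[
\B(P_ju,\psi)=\sum_{K\subset\omega_j}\Big(\B_K\big(I_h(\theta_Ku),\psi\big)-\B_K\big(u,I_h(\theta_K\psi)\big)\Big).
\]
By inverse estimates, each summand, including its boundary part, is at most a multiple of
\[
k\|u\|_{L^2(K)}\|\psi\|_K+k\|u\|_K\|\psi\|_{L^2(K)}.
\]
The second terms sum to the required bound, and so do the first terms with $K\subset\omega_i^*$. The remaining elements on which $\psi\neq0$ lie in $\Sigma_i$. By (iii) and \eqref{eq:ext} they contribute at most a multiple of $k(h/k)^{1/2}(kh)^{-1/2}\|u\|_{\omega_j}\|w\|_{\omega_i^*}=\|u\|_{\omega_j}\|w\|_{\omega_i^*}$.
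\end{proof}

Let $\rho_*$ be the smallest constant with $\|v-\Pi_iv\|_{\omega_i}\le\rho_*\|v\|_{\omega_i^*}$ for all $i$ and all $v\in\HH_i$. Let $\kappa$ be the smallest constant such that every $s\in S$ has a representation
\[
s=\sum_iP_is_i,\qquad s_i\in S_i,\qquad \sum_i\|s_i\|_{\omega_i}^2\le\kappa^2\|s\|^2.
\]

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, with $\Lambda$ given by \eqref{eq:Lambda},
\[
\|T^j\|\le C\Lambda\,\big(C\min\{\Lambda,\ \rho_*+\kappa\rho\}\big)^{j-1},\qquad j=1,2,\dots.
\]
The same bound holds for the relative residual of GMRES in the norm $\|\cdot\|$.
\end{theorem}
\begin{proof}
We have $Tv=w-\pi_Sw$ with $w=\sum_iP_i(I-\Pi_i)q_iv$. By \eqref{eq:tol}, $w$, $\pi_Sw$ and $Tv$ all have norm $\lesssim\rho\,\NN(v)$. The second estimate of Lemma~\ref{lem:flux} gives $\NN(w)\lesssim\rho_*\NN(v)$ and $\NN(\pi_Sw)\lesssim\kappa\rho\,\NN(v)$. The first gives $\NN(Tv)\lesssim\Lambda\NN(v)$. Now iterate, starting from $\|T^jv\|\lesssim\rho\,\NN(T^{j-1}v)$ and ending with $\NN(v)\lesssim(kh)^{-1/2}\|v\|$. For GMRES take $p(t)=t^j$.
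\end{proof}

\section{Lower bounds for the two-level RAS method}\label{sec:lower}
The operator $T$ and the quantities $\rho$, $kh$ and $kC_{\mathtt{stab}}$ are invariant under dilation. In this section we choose the unit of length so that the coarse cells have length one. The wavenumber $k$ is then a small fixed number, and high frequency means that the length $N$ of the channel is large.

We fix $\gamma>0$, $c_0>0$ and $\alpha\in(1,2]$. Constants may depend on these and on $k$, and $N$ is always sufficiently large. We write $a\lessapprox b$ for $a\le C(\log N)^Cb$, and $\tO(b)$ for a term whose norm is $\lessapprox b$.

\subsection{A channel problem}\label{sec:channel}
Let $h\to0$ with $h^{-1}\in12\mathbb N$. Define the discrete wavenumber $\tilde k=k+O(h^2)$ by $\cos\tilde kh=(1-k^2h^2/3)/(1+k^2h^2/6)$. Choose an integer $N\sim h^{-1/\gamma}$ with
\[
|\sin kN|\ge\tfrac12,\qquad |\sin\tilde kN|\ge\tfrac12.
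\]
This is possible because each condition fails for only about a third of the integers in a window of length $\pi/k$.

Let $\Omega=(0,N)\times(0,W)$, $A=I$, $V=1$ and $\beta=0$, and use bilinear elements on the square grid of size $h$. For $0\le i\le N$ let
\[
\omega_i=\Omega\cap\{|x-i|<1\},\qquad \omega_i^*=\Omega\cap\{|x-i|<\tfrac43\},\qquad \rho=c_0/N.
\]
The set $\Gamma=\bigcup_i\Gamma_i$ is a disjoint union of vertical segments. For later use we allow the weight $V$ in the impedance term of $\B_i$ to be any constant $\tau\in[\frac12,2]$ on each segment.

Let $\varphi_l$, $0\le l\le W/h$, be the $L^2$-normalized interpolants of $\cos(l\pi y/W)$. They are the discrete Neumann eigenfunctions on $(0,W)$, with eigenvalues $0=\sigma_0<\sigma_1<\dots\le12h^{-2}$. We write $v=\sum_lv_l(x)\varphi_l(y)$ and call the terms \emph{modes}. Different modes are orthogonal for all our forms. In mode $l$, the form $\B$ becomes
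\[
\fb_l(u,v)=\int(u'\bar v'+\tilde\sigma_lu\bar v)\,dx,\qquad \tilde\sigma_l=\sigma_l-k^2,
\]
and discrete solutions satisfy
\begin{equation}\label{eq:rec}
(1-\tilde\sigma_lh^2/6)\big(v_l(x-h)+v_l(x+h)\big)=2(1+\tilde\sigma_lh^2/3)\,v_l(x),
\end{equation}
with even reflection at $x=0$ and $x=N$. The solutions are $e^{\pm\ii\tilde kx}$ for $l=0$ and $e^{\pm\mu x}$ for $l=1$, where $\mu=\pi/W+o(1)$ when $W^{-1}\sim\log N$. We choose $W\in h\mathbb N$ so that
\begin{equation}\label{eq:eta}
\eta:=e^{-\mu/3}\sim\frac1{N\log N},\qquad\text{and hence}\qquad\mu\sim W^{-1}\sim\log N.
\end{equation}
We split $\HH_i=\HH_i^0\oplus\HH_i^\perp$ into mode $0$ and the modes $l\ge1$. The space $\HH_i^0$ has dimension one or two, and $|\cdot|_{\omega_i^*}\sim\|\cdot\|_{\omega_i^*}$ on $\HH_i$.

\begin{lemma}\label{lem:channel}
\begin{itemize}
\item[(i)] We have $kC_{\mathtt{stab}}\lesssim N$. The inf-sup constant of $\B$ on $U_h$ is $\gtrsim N^{-1}$, and those of the $\B_i$ are $\gtrsim1$.
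\item[(ii)] Let $D=(a,a')\times(0,W)\subset\omega_i^*$ be a union of elements with $a'-a\ge\frac12$. Then
\[
\|v\|_D\lesssim e^{-\mu\operatorname{dist}(D,\Gamma_i)}|v|_{\omega_i^*}\qquad\forall v\in\HH_i^\perp.
\]
In particular, $\|v\|_{\omega_i}\lesssim\eta\,|v|_{\omega_i^*}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) All modes $l\ge1$ are coercive. In mode $0$, the discrete Green's function at nodes $x\le x'$ is
\[
-\frac{\cos\tilde kx\;\cos\tilde k(N-x')}{(h^{-1}+k^2h/6)\,\sin\tilde kh\;\sin\tilde kN}.
\]
It is uniformly bounded, and so is the continuous one. Both solution operators therefore have $L^2$-norm $\lesssim N$, and G{\aa}rding's inequality gives the global claims. The local problems in mode $0$ are one-dimensional impedance problems on intervals of fixed length with fixed $k$. They are uniformly stable for small $h$ \cite{Schatz}.

(ii) The modulus of $(1+t/3)/(1-t/6)$ increases on $[0,6)$ and is at least $5$ on $(6,12]$. So \eqref{eq:rec} gives $|v_l(x-h)|+|v_l(x+h)|\ge2\cosh(\mu h)|v_l(x)|$ for every $l\ge1$. By the discrete maximum principle and the trace inequality, at each node
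\[
|v_l(x)|^2\le4e^{-2\mu\operatorname{dist}(x,\Gamma_i)}\max_{\Gamma_i}|v_l|^2\lesssim e^{-2\mu\operatorname{dist}(x,\Gamma_i)}\sigma_l^{-1/2}\,|v_l\varphi_l|_{\omega_i^*}^2.
\]
On $(a,a')$, the function $v_l$ minimizes $\fb_l$ among discrete functions with the same end values. Compare it with one that falls linearly to zero over a distance $\sim\sigma_l^{-1/2}\gtrsim h$ from each end. This gives $\|v_l\varphi_l\|_D^2\lesssim\sigma_l^{1/2}(|v_l(a)|^2+|v_l(a')|^2)$. Now sum over $l$.
\end{proof}

\subsection{The partition of unity}
We first skew the hat functions $\hat\chi_i=\max\{0,1-|x-i|\}$. Set
\[
\epsilon=h\eta^2,\qquad L=\Big\lceil\frac{\log(\epsilon^{-1}\eta^{-2})}{\log\alpha}\Big\rceil\sim\log N,\qquad J=\lfloor N^{1/3}\rfloor+1.
\]
We place $J+1$ blocks with centres $m_b=(b+1)(2L+10)$, $0\le b\le J$. Let $\alpha_i=\alpha$ for $m_b-L\le i<m_b$, let $\alpha_i=\alpha^{-1}$ for $m_b\le i<m_b+L$, and let $\alpha_i=1$ outside the blocks. The weight $\tau$ is assumed to be the same on all the segments $x=m_b-\frac13$.

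On the cell $C_i=(i,i+1)\times(0,W)$, put $t=x-i$ and $\sn(t)=\sin\tilde kt$. Define functions in $U_h$ by the nodal values
\[
\chi_i^0=\frac{\alpha_i\sn(1-t)}{n_i(t)},\qquad \chi_{i+1}^0=\frac{\sn(t)}{n_i(t)},\qquad n_i(t)=\alpha_i\sn(1-t)+\sn(t),
\]
with all other $\chi_j^0$ vanishing on $C_i$. Their slopes differ from those of the $\hat\chi_i$ by at most $C(\alpha-1+k^2)$, with an absolute constant $C$. For $2\le i\le N-2$, let $u_i\in\HH_i^0$ interpolate $\sin\tilde k(x-i)$. At the nodes of $C_i$,
\begin{equation}\label{eq:dep}
\mathsf p\,\chi_i^0u_i+\mathsf p'\chi_{i+1}^0u_{i+1}=(\alpha_i\mathsf p-\mathsf p')\,\frac{\sn(t)\sn(1-t)}{n_i(t)}\qquad\forall\,\mathsf p,\mathsf p'\in\mathbb C.
\end{equation}
In the block with centre $m=m_b$, the numbers $a_i=\alpha^{-|i-m|}$ satisfy $a_{i+1}=\alpha_ia_i$. So they make \eqref{eq:dep} vanish on every cell of the block.

Next we define the function $g_b$ that is to be placed in the coarse space. It has two parts.
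\begin{itemize}
\item Let $f_b=I_h(\chi_{m+1}^0e^{-\mu(x-m)})$ on $[m,m+1]$. Multiply its nodal values by the piecewise linear cutoff that equals $1$ on $[m,m+\frac16]$ and $0$ beyond $m+\frac14$. Let $z_b(x)$ be the result, extended by zero and normalized so that $\fb_1(z_b,z_b)=1$. Since $f_b\sim te^{-\mu t}$ with $t=x-m$, we have $\fb_1(f_b,f_b)\sim\mu^{-1}$, and the cutoff changes $f_b$ by $\tO(e^{-\mu/6})$. Hence
\begin{equation}\label{eq:nu}
\nu:=\fb_1(f_b,z_b)\sim\mu^{-1/2}.
\end{equation}
\item Let $\ell_b(x)$ be the positive multiple of the nodal basis function at $x=m-\frac13-h$ with $\fb_1(\ell_b,\ell_b)=1$. Its height is $\sim h^{1/2}$. This node lies just outside the left boundary of $\omega_{m+1}^*$.
\end{itemize}
With parameters $\theta_b\in[-1,1]$, to be fixed in Section~\ref{sec:gmres}, set
\[
g_b=(z_b+\theta_b\ell_b)\varphi_1,\qquad\text{so that}\qquad \B(g_b,g_b)=1+\theta_b^2.
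\]
All estimates below are uniform in the $\theta_b$.

On the two cells $C_i$, $i=m_b-1,m_b$, let $\xi$ have the nodal values $g_b/(a_in_i)$. Let $\xi=0$ elsewhere. Our partition of unity is
\[
\chi_i=\chi_i^0+\epsilon\xi,\qquad \chi_{i+1}=\chi_{i+1}^0-\epsilon\xi\qquad\text{on }C_i.
\]
The function $\xi$ vanishes on the lines $x\in\mathbb Z$, and $\epsilon\|\nabla\xi\|_{L^\infty}\lessapprox\epsilon h^{-1/2}\to0$. So $\chi_i$ is monotone in $x$ on each cell, and $0\le\chi_i\le1$.

Write $P_i=P_i^0+\epsilon P_i^1$ with $P_i^0v=I_h(\chi_i^0v)$. The operator $P_i^0$ preserves modes, and $P_i^1=0$ unless $|i-m_b|\le1$ for some $b$. At the nodes of $C_i$ we have $a_iu_i-a_{i+1}u_{i+1}=a_in_i$, and therefore
\begin{equation}\label{eq:ghost}
\sum_{|i-m_b|\le1}a_iP_i^1u_i=g_b.
\end{equation}
We also have
\begin{equation}\label{eq:P1}
\|P_i^1v\|\lessapprox\|v\|_{\omega_i}\qquad\forall v\in U_h(\omega_i^*).
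\end{equation}
To see this, note that $I_h$ is stable on piecewise biquadratic functions, and that $\xi=\xi_1(x)\varphi_1(y)$ with $\|\xi_1\|_{H^1}\lesssim1$ in each block. In the product rule, the term containing $\xi_1'$ is controlled by $\sup_x\|v(x,\cdot)\|_{L^2(0,W)}\lesssim\|v\|_{\omega_i}$. The other terms are controlled by $|\xi|+|\partial_y\xi|\lessapprox1$.

\subsection{The coarse space}
We begin with the local eigenproblems and the stability of the coarse problem.

\begin{lemma}\label{lem:local}
\begin{itemize}
\item[(i)] We have $S_i=\{\phi+Z_i\phi:\phi\in\HH_i^0\}$ for a linear map $Z_i:\HH_i^0\to\HH_i^\perp$ with $\|Z_i\|\lessapprox\epsilon\eta$, and $Z_i=0$ if $P_i^1=0$. The retained eigenvalues of \eqref{eq:evp} are $\gtrsim1$, and the others are $\lesssim\eta^2$.
\item[(ii)] If $k$ is below an absolute constant, then $\pi_S$ is well defined and $\|v-\pi_Sv\|\le2\operatorname{dist}(v,S)$ for all $v\in U_h$. Moreover,
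\begin{equation}\label{eq:coarseinfsup}
\|\pi_Sv\|\lesssim N\sup_{0\ne s\in S}|\B(v,s)|/\|s\|.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $\phi\in\HH_i^0$ and $v\in\HH_i^\perp$ be unit vectors for $|\cdot|_{\omega_i^*}$. Equivalence of norms on trigonometric functions of fixed frequency gives $\|P_i^0\phi\|\sim1$. Lemma~\ref{lem:channel}(ii) gives $\|P_i^0v\|\lesssim\eta$, and $\langle P_i^0\phi,P_i^0v\rangle=0$. By \eqref{eq:P1}, the blocks of $K=P_i^*P_i$ with respect to $\HH_i^0\oplus\HH_i^\perp$ therefore satisfy
\[
K_{00}\gtrsim1,\qquad \|K_{\perp\perp}\|\lesssim\eta^2,\qquad \|K_{\perp0}\|\lessapprox\epsilon\eta.
\]
By the min-max principle, the first $\dim\HH_i^0$ eigenvalues are $\gtrsim1$ and the others are $\lesssim\eta^2=o(\rho^2)$. A retained eigenvector $\phi+v$ has $v=(\lambda-K_{\perp\perp})^{-1}K_{\perp0}\phi$. There are at most two of them, and they are orthogonal, so the claim follows.

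(ii) We use Schatz's argument \cite{Schatz}, in the form of \cite{MAS}. Since $\beta=0$, the form $\B$ is Hermitian. Let $e\in U_h$ be $\B$-orthogonal to $S$. Let $u\in U_h$ and $\psi_i\in U_{h,0}(\omega_i^*)$ be the global and local Galerkin solutions with source $k^2e$. Then $\|u\|\lesssim N\|e\|_{L^2}$ and $u-\psi_i\in\HH_i$.

On $U_{h,0}(\omega_i^*)$ we have $\|v\|_{L^2}\le3\|\partial_xv\|_{L^2}$. For $k\le\frac16$ this gives $\|P_i\psi_i\|\le C_1k^2\|e\|_{L^2(\omega_i^*)}$, with $C_1$ absolute. By (i), the function $u_S=\sum_iP_i\Pi_i(u-\psi_i)\in S$ satisfies
\[
\|u-u_S\|\le(C_2k+CN\eta)\,k\|e\|_{L^2},
\]
with $C_2$ absolute. Since $N\eta\to0$, the bracket is at most $\frac12$ for small $k$ and large $N$. From $k^2\|e\|_{L^2}^2=\B(u-u_S,e)\le\|u-u_S\|\|e\|$ we get $k\|e\|_{L^2}\le\frac12\|e\|$, and so $\B(e,e)\ge\frac12\|e\|^2$. This proves unique solvability and quasi-optimality.

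For \eqref{eq:coarseinfsup}, extend the functional $\B(v,\cdot)|_S$ to $U_h$ with the same norm and write the extension as $\B(v',\cdot)$. Then $\pi_Sv=\pi_Sv'$, and Lemma~\ref{lem:channel}(i) bounds $\|v'\|$.
\end{proof}

From now on $k$ is as small as Lemma~\ref{lem:local} requires. The local spaces lie almost entirely in mode $0$. The next lemma shows that $S$ nevertheless contains the functions $g_b$, and essentially nothing else outside mode $0$.

\begin{lemma}\label{lem:coarse}
\begin{itemize}
\item[(i)] $\operatorname{dist}(\sum_bc_bg_b,S)\lessapprox\eta^2|c|$ for all $c\in\mathbb C^{J+1}$.
\item[(ii)] Every $s\in S$ can be written as $s=s^0+\sum_bc_bg_b+r$, with $s^0$ in mode $0$ and $\|r\|\lessapprox\eta^2\|s\|$. The map $(s_i)\mapsto\sum_iP_is_i$ is injective on $\prod_iS_i$.
\item[(iii)] If $w\in U_h$ has no component in mode $0$, then
\[
(I-\pi_S)w=w-\sum_b\frac{\B(w,g_b)}{1+\theta_b^2}\,g_b+\tO(\eta\|w\|).
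\]
\end{itemize}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:local}(i) and the bound $\|P_iv\|\lesssim\eta|v|_{\omega_i^*}$ on $\HH_i^\perp$ give
\begin{equation}\label{eq:gen}
P_i(\phi+Z_i\phi)=P_i^0\phi+\epsilon P_i^1\phi+\tO\big(\epsilon\eta^2|\phi|_{\omega_i^*}\big)\qquad\forall\phi\in\HH_i^0.
\end{equation}
The last two terms occur only if $|i-m_b|\le1$ for some $b$.

(i) By \eqref{eq:dep}, the sum $\sum_{|i-m_b|\le L}a_iP_i^0u_i$ vanishes except on its two outermost cells, where it is $\tO(\alpha^{-L})=\tO(\epsilon\eta^2)$. So \eqref{eq:ghost} and \eqref{eq:gen} show that
\begin{equation}\label{eq:gtilde}
S\ni\ \epsilon^{-1}\sum_{|i-m_b|\le L}a_iP_i(u_i+Z_iu_i)=g_b+\tO(\eta^2).
\end{equation}
The terms belonging to different blocks have disjoint supports, and (i) follows.

(ii) Write $s=\sum_iP_i(\phi_i+Z_i\phi_i)$, where $\phi_i\in\HH_i^0$ interpolates $\mathsf p_i\sin\tilde k(x-i)+\mathsf q_i\cos\tilde k(x-i)$. Put $s^0=\sum_iP_i^0\phi_i$ and fix $m=m_b$. The value of $s^0$ on the line $x=i$ is $\mathsf q_i$, so $|\mathsf q_i|\lessapprox\|s^0\|_{\omega_m}$ for $|i-m|\le1$. Evaluating \eqref{eq:dep} at $t=\frac12$ then gives $|\alpha_i\mathsf p_i-\mathsf p_{i+1}|\lessapprox\|s^0\|_{\omega_m}$ for $i=m-1,m$. Hence
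\[
\phi_i=\mathsf p_ma_iu_i+\tO(\|s^0\|_{\omega_m})\qquad\text{for }|i-m|\le1.
\]
Set $c_b=\epsilon\mathsf p_{m_b}$. By \eqref{eq:ghost}, \eqref{eq:P1} and \eqref{eq:gen}, the decomposition holds with $\|r\|\lessapprox\epsilon\|s^0\|+\eta^2|c|$. The functions $s^0,g_0,\dots,g_J$ are mutually orthogonal, and $\|g_b\|\sim1$. So $\|s^0\|+|c|\lesssim\|s\|+\|r\|$, and after absorbing $\|r\|$ we obtain $\|s^0\|+|c|\lesssim\|s\|$. This gives the bound on $r$.

If $s=0$, then $s^0=0$ and $c=0$. So all $\mathsf q_i$ vanish, $\mathsf p_{i+1}=\alpha_i\mathsf p_i$ for all $i$, and $\mathsf p_{m_0}=0$. Thus all $\phi_i$ vanish.

(iii) Let $c_b=\B(w,g_b)/(1+\theta_b^2)$ and $w'=w-\sum_bc_bg_b$. Then $|c|+\|w'\|\lesssim\|w\|$, and $w'$ is $\B$-orthogonal to mode $0$ and to every $g_b$. By (ii), $|\B(w',s)|\lessapprox\eta^2\|w\|\|s\|$ for $s\in S$. So \eqref{eq:coarseinfsup} gives $\|\pi_Sw'\|\lessapprox N\eta^2\|w\|\lesssim\eta\|w\|$. Finally, $(I-\pi_S)\sum_bc_bg_b=\tO(\eta^2\|w\|)$ by (i) and quasi-optimality.
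\end{proof}

\subsection{The iteration on impedance data}
As in the one-level theory \cite{GGS}, we pass to the data on the artificial boundaries. Let $X$ be the trace space of $U_h$ on $\Gamma$, with the $L^2(\Gamma)$-norm $\|\cdot\|_X$. The right-hand side of \eqref{eq:q} equals $(\F v,w)_{L^2(\Gamma_i)}$ for an operator $\F:U_h\to X$. On a left boundary $x=a$ of some $\omega_i^*$,
\begin{equation}\label{eq:F}
(\F v)_l=\frac{v_l(a-h)-v_l(a)}h-\frac{\tilde\sigma_lh}6\big(v_l(a-h)+2v_l(a)\big)-\ii k\tau v_l(a),
\end{equation}
and the mirrored formula holds on right boundaries. Since $|\tilde\sigma_l|h^2\lesssim1$,
\begin{equation}\label{eq:Fbound}
\|\F v\|_X\lesssim h^{-1/2}\|v\|_\Sigma,\qquad \Sigma=\textstyle\bigcup_i\Sigma_i.
\end{equation}
Let $e_b\in X$ equal $\varphi_1$ on the segment $x=m_b-\frac13$ and vanish elsewhere. By \eqref{eq:F},
\begin{equation}\label{eq:Fg}
\F(z_b\varphi_1)=0,\qquad \F(\ell_b\varphi_1)=F_he_b,\qquad\text{where }F_h\sim h^{-1/2}.
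\end{equation}

For $d\in X$, let $v_i\in\HH_i$ solve $\B_i(v_i,w)=(d,w)_{L^2(\Gamma_i)}$ for all $w\in U_h(\omega_i^*)$, and put $\E d=\sum_iP_iv_i$. Then $T=(I-\pi_S)\E\F$. The operator $\TT=\F(I-\pi_S)\E$ on $X$ has the same nonzero eigenvalues as $T$, and $\F T=\TT\F$. Define
\[
\zeta=(h^{-1}-\tilde\sigma_1h/6)\sinh\mu h-\ii k\tau,\qquad t_*=-\frac{\eta\nu F_h}{2\zeta},\qquad R=|t_*|,
\]
where $\tau$ is the weight on the segments $x=m_b-\frac13$. Since $|\zeta|\sim\mu$, it follows from \eqref{eq:eta} and \eqref{eq:nu} that
\begin{equation}\label{eq:R}
R\sim\eta\,h^{-1/2}\mu^{-3/2}\sim\Lambda(\log N)^{-5/2}.
\end{equation}

\begin{proposition}\label{prop:diag}
Let $\displaystyle\D d=t_*\sum_b\frac{2\theta_b}{1+\theta_b^2}\,(d,e_b)_X\,e_b$. Then $\|\TT-\D\|\le\vartheta R$ with $\vartheta\lessapprox N^{-1}$.
\end{proposition}
\begin{proof}
Split $v_i=v_i^0+v_i^\perp$ according to $\HH_i^0\oplus\HH_i^\perp$. By Lemma~\ref{lem:channel}(i), $\|v_i\|_{\omega_i^*}\lesssim\|d\|_{L^2(\Gamma_i)}$. Since $P_i(v_i^0+Z_iv_i^0)\in S$, the function $\E d$ equals $w+\tO(\epsilon\eta\|d\|_X)$ modulo $S$, where
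\[
w=\sum_iP_i^0v_i^\perp,\qquad \|w\|\lesssim\eta\|d\|_X.
\]
Lemma~\ref{lem:coarse}(iii) therefore gives
\begin{equation}\label{eq:step}
(I-\pi_S)\E d=w-\sum_b\frac{\B(w,g_b)}{1+\theta_b^2}\,g_b+\tO(\eta^2\|d\|_X).
\end{equation}

Apply Lemma~\ref{lem:channel}(ii) to $D_i=\Omega\cap\{|x-i|<\frac23+2h\}$. It gives $\|v_i^\perp\|_{D_i}\lesssim\eta^2\|d\|_{L^2(\Gamma_i)}$. The set $D_i$ contains $\Sigma\cap\omega_i$. Hence $\|w\|_\Sigma\lesssim\eta^2\|d\|_X$, and $\F w=\tO(h^{-1/2}\eta^2\|d\|_X)$ by \eqref{eq:Fbound}.

It remains to compute $\B(w,g_b)$. Let $m=m_b$. Up to its boundary, the support of $\ell_b\varphi_1$ lies in $\Sigma$ or in the adjacent column of elements; it meets only $\omega_{m-1}$ and $\omega_m$, and it is contained in $D_{m-1}\cap D_m$. The support of $z_b\varphi_1$ meets only $\omega_m$ and $\omega_{m+1}$, and it is contained in $D_m$. So every contribution is of order $\eta^2$, except that of $v_{m+1}$ tested with $z_b\varphi_1$. In mode $1$, the nodal values of $v_{m+1}$ are
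\[
\lambda_-e^{-\mu(x-m+1/3)}+\lambda_+e^{-\mu(m+7/3-x)}.
\]
The left boundary condition reads $\zeta\lambda_--\bar\zeta\eta^8\lambda_+=(d,e_b)_X$, and the right one is analogous. Hence $|\lambda_+|\lesssim\|d\|_{L^2(\Gamma_{m+1})}$ and $\lambda_-=\zeta^{-1}(d,e_b)_X+O(\eta^8\|d\|_{L^2(\Gamma_{m+1})})$. On the support of $z_b$, the second exponential is at most $\eta^6$, and the first one, after applying $P_{m+1}^0$, becomes $\eta f_b$. By \eqref{eq:nu},
\[
\B(w,g_b)=\eta\nu\zeta^{-1}(d,e_b)_X+\tO\big(\eta^2\|d\|_{L^2(\Gamma_{m-1}\cup\Gamma_m\cup\Gamma_{m+1})}\big).
\]
Now apply $\F$ to \eqref{eq:step}, using \eqref{eq:Fbound} and \eqref{eq:Fg}. This yields $\|\TT-\D\|\lessapprox h^{-1/2}\eta^2\lessapprox\eta R$.
\end{proof}

\subsection{Lower bounds for the Richardson iteration and GMRES}\label{sec:gmres}
Proposition~\ref{prop:diag} lets us place eigenvalues near any prescribed points of the segment $[-t_*,t_*]$. We choose Chebyshev points:
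\begin{equation}\label{eq:theta}
\theta_0=0,\qquad \frac{2\theta_b}{1+\theta_b^2}=\cos\frac{(2b-1)\pi}{2J},\qquad b=1,\dots,J.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\gamma,c_0,\delta>0$. For a sequence $N\to\infty$ there are Helmholtz problems on $\Omega=(0,N)\times(0,W)$, $W\sim1/\log N$, discretized by bilinear elements and with subdomains $\omega_i=\Omega\cap\{|x-i|<1\}$, such that
\[
k\sim1,\qquad k\operatorname{diam}\omega_i^*\le\delta,\qquad kh\sim N^{-\gamma},\qquad \rho=c_0/N,\qquad kC_{\mathtt{stab}}\lesssim N.
\]
The discrete inf-sup constant is $\gtrsim N^{-1}$ and Assumption~\ref{ass} holds. We may take $\beta=0$, or $\beta$ a sufficiently small positive constant depending on $N$. We may also require either one of the following:
\begin{itemize}
\item[(a)] $A=I$, $V=1$, the grid is square, and $\|\nabla(\chi_i-\hat\chi_i)\|_{L^\infty}\le\delta$;
\item[(b)] $\chi_i=\hat\chi_i$, $\|A-I\|_{L^\infty}+\|V-1\|_{L^\infty}\le\delta$, and the mesh consists of shape-regular, quasi-uniform trapezoids.
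\end{itemize}
For these problems, with a number $R\sim\Lambda(\log N)^{-5/2}$, the following statements hold.
\begin{itemize}
\item[(i)] $R/2\le\operatorname{spr}(T)\le\|T\|\lesssim\Lambda$. With Dirichlet local solves instead, the error propagation operator has norm $\lesssim\rho$.
\item[(ii)] There is $r_0\ne0$ such that, for $1\le j\le N^{1/3}$,
\begin{equation}\label{eq:gmres}
\min_{\deg p\le j,\ p(1)=1}\frac{\|p(T)r_0\|}{\|r_0\|}\ \gtrsim\ \frac1{1+\sqrt j\,\big((1+2/R)^j-1\big)}.
\end{equation}
The same bound holds in the Euclidean norm of the nodal vectors.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the hypotheses and the upper bounds.} We first treat (a) with $\beta=0$. Take the problem constructed above, with \eqref{eq:theta}, and with $k$ and $\alpha-1$ small in terms of $\delta$. The stability properties are Lemmas~\ref{lem:channel}(i) and \ref{lem:local}(ii). Assumption~\ref{ass}(iii) follows from $\sup_x\|v(x,\cdot)\|_{L^2(0,W)}\lesssim\|v\|_D$. Theorem~\ref{thm:upper} gives $\|T\|\lesssim\Lambda$. The local Dirichlet problems are coercive, so for them the local errors have norm $\lesssim\|v\|_{\omega_i^*}$, and \eqref{eq:tol} gives the bound $\lesssim\rho$.

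\emph{Step 2: the spectral radius.} The operator $\D$ is normal and has at most $J+1$ distinct eigenvalues. For $0\le t\le1$, the spectrum of $\D+t(\TT-\D)$ lies in the closed discs of radius $\vartheta R$ around them. By continuity in $t$, each connected component of the union of these discs contains an eigenvalue of $\TT$. Each component has diameter at most $2(J+1)\vartheta R=o(R)$. Hence $\operatorname{spr}(T)\ge R\cos\frac{\pi}{2J}-o(R)=(1-o(1))R$.

\emph{Step 3: GMRES.} Let
\[
r_0=\Big(\ell_0+J^{-1/2}\sum_{b=1}^J\ell_b\Big)\varphi_1,\qquad d_0=e_0+J^{-1/2}\sum_{b=1}^Je_b.
\]
Then $\|r_0\|\sim1$ and $\F r_0=F_hd_0$. By \eqref{eq:Fbound} and $\F T=\TT\F$,
\begin{equation}\label{eq:transfer}
\|p(T)r_0\|\gtrsim\|p(\TT)d_0\|_X.
\end{equation}
Let $\deg p\le j<J$, and expand $p(t_*x)=\sum_{n\le j}p_n\mathsf C_n(x)$ in Chebyshev polynomials of the first kind, with coefficient vector $\mathbf p$. Their discrete orthogonality at the points \eqref{eq:theta} gives
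\[
\|p(\D)d_0\|_X^2\ge|p(0)|^2+\tfrac12|\mathbf p|^2.
\]

Write $\TT/t_*=Y+G$, where $Y=\D/t_*$ is a Hermitian contraction and $\|G\|\le\vartheta$. Let $\mathsf U_n$ be the Chebyshev polynomials of the second kind. The three-term recurrence gives
\[
\mathsf C_n(Y+G)-\mathsf C_n(Y)=\mathsf U_{n-1}(Y)G+2\sum_{i=1}^{n-1}\mathsf U_{n-1-i}(Y)\,G\,\mathsf C_i(Y+G).
\]
We have $\|\mathsf U_n(Y)\|\le n+1$ and $2\vartheta J^2\le1$. By induction on $n\le J$, the difference has norm at most $2\vartheta n^2$. Therefore $\|p(\TT)-p(\D)\|\le2\vartheta J^{5/2}|\mathbf p|=o(|\mathbf p|)$, and \eqref{eq:transfer} yields
\begin{equation}\label{eq:key}
\|p(T)r_0\|\gtrsim|p(0)|+|\mathbf p|.
\end{equation}

By the same recurrence, the coefficient of $x^i$ in $\mathsf C_n$ has modulus at most $2^i\binom ni$. So $|\mathsf C_n(1/t_*)-\mathsf C_n(0)|\le(1+2/R)^n-1$. If $p(1)=1$, then
\[
1\le|p(0)|+\sqrt j\,\big((1+2/R)^j-1\big)|\mathbf p|.
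\]
Together with \eqref{eq:key}, this proves \eqref{eq:gmres}. In two dimensions $\|v\|$ is bounded by a multiple of the Euclidean norm of the nodal vector of $v$, and the nodal vector of $r_0$ has Euclidean norm $\sim1$. This proves the Euclidean version.

\emph{Step 4: case (b).} Let $\Phi(x,y)=(\sum_ii\chi_i(x,y),\,y)$. On $C_i$ its first component is $i+\chi_{i+1}$. So $\Phi$ maps each cell onto itself, $\chi_i=\hat\chi_i\circ\Phi$, and $\|D\Phi-I\|_{L^\infty}\le C(\alpha-1+k^2)+o(1)$. It maps the grid to a mesh of trapezoids. Since $\Phi$ is bilinear on each element, $\{v\circ\Phi^{-1}:v\in U_h\}$ is the isoparametric bilinear space on that mesh. Use the oversampling domains $\Phi(\omega_i^*)$ and the coefficients
\[
A\circ\Phi=\frac{D\Phi\,D\Phi^\top}{\det D\Phi},\qquad V^2\circ\Phi=\frac1{\det D\Phi}.
\]
The map $v\mapsto v\circ\Phi^{-1}$ preserves nodal values, both norms and the forms $\B_D$. The function $\xi$ vanishes on the elements of $\omega_i^*$ adjacent to $\Gamma_i$. So each segment of $\Gamma$ is mapped to a vertical segment, on which the inner trace of $V$ is a constant $\tau\in[\frac12,2]$. This constant is the same for all the segments $x=m_b-\frac13$. The matrix of $T$ for the new problem is therefore that of the old problem with these weights, which Steps 1--3 cover.

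\emph{Step 5: positive $\beta$.} Fix $N$. The spaces $\HH_i$ depend continuously on a constant $\beta\ge0$, because the local Dirichlet problems are coercive. No eigenvalue equals $\rho^2$, by Lemma~\ref{lem:local}(i), so the $S_i$ are continuous at $\beta=0$. By the injectivity in Lemma~\ref{lem:coarse}(ii), so is $S$. Hence $\pi_S$, $T$ and the stability constants are continuous at $\beta=0$. The bound of Step 2 and the estimate \eqref{eq:key}, which concerns a finite-dimensional space of polynomials, persist for small $\beta>0$.
\end{proof}

\begin{remark}
At $\beta=0$ we have $\overline S=S$. So Step 5 applies whether the coarse problem is tested with $S$, as in the variational formulation of \cite{MASZ}, or with $\overline S$, as in its matrix form. Since $c_0$ and $\delta$ are arbitrary, the resolution conditions of \cite{MASZ} hold with any prescribed constants.
\end{remark}

Shrinking the channel to length one turns the parameters into $k\sim N$, $h\sim k^{-1-\gamma}$ and $\rho\sim k^{-1}$.

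\begin{corollary}\label{cor}
For the problems of Theorem~\ref{thm:main}, scaled to length one, $R\sim k^{-1+\gamma/2}(\log k)^{-5/2}$. For large $k$ the following hold.
\begin{itemize}
\item[(i)] If $\gamma\le2$, there is a right-hand side for which the GMRES residuals satisfy $\|r_j\|\gtrsim(R/6)^j\|r_0\|$ for $1\le j\le N^{1/3}$.
\item[(ii)] If $\gamma>2$, then $\operatorname{spr}(T)\to\infty$. Let $0<\varsigma<\frac13\min\{1,\gamma-2\}$. Either $\mathbf M^{-1}$ is singular, or there is a right-hand side for which $\|r_j\|\gtrsim\|r_0\|$ for all $j\le k^\varsigma$.
\end{itemize}
\end{corollary}
\begin{proof}
If $\mathbf M^{-1}$ is invertible, every $r_0$ is a preconditioned residual. For $\gamma\le2$ it is invertible: by Lemma~\ref{lem:local}(i), \eqref{eq:tol} holds with $C\eta$ in place of $\rho$, so $\|T\|\lesssim\Lambda/\log N\to0$. If $R\le1$, the denominator in \eqref{eq:gmres} is at most $(1+\sqrt j)(3/R)^j\le(6/R)^j$. If $j^{3/2}\le R$, it is at most $1+\sqrt j\,(e^{2j/R}-1)\le8$.
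\end{proof}

We close by comparing with the unperturbed problem, where the factor $(kh)^{-1/2}$ is paid in the first step and not again.

\begin{proposition}\label{prop:once}
For the channel of Section~\ref{sec:channel}, with $A=I$, $V=1$, $k$ small and $\chi_i=\hat\chi_i$,
\[
\|T\|\gtrsim\Lambda(\log N)^{-5/2},\qquad \|T^j\|\le C\Lambda\,(C\rho)^{j-1},\qquad \operatorname{spr}(T)\lesssim\rho.
\]
\end{proposition}
\begin{proof}
The proof of Lemma~\ref{lem:local} applies with $P_i^1=0$. So $S_i=\HH_i^0$, Assumption~\ref{ass} holds, and $\rho_*\lesssim\eta$ by Lemma~\ref{lem:channel}(ii). On $(0,1)$ the four functions
\[
(1-t)\cos kt,\qquad t\cos k(1-t),\qquad (1-t)\sin kt,\qquad t\sin k(1-t)
\]
are linearly independent. Indeed, the end values eliminate the first two, and the ratio of the last two is not constant. The corresponding discrete functions converge to them in $H^1$, so $\kappa\lesssim1$. Theorem~\ref{thm:upper} gives the upper bounds.

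Since $S$ lies in mode $0$, we have $T(\ell_b\varphi_1)=F_h\E e_b$. The calculation in the proof of Proposition~\ref{prop:diag} gives $\|\E e_b\|\gtrsim\eta|\zeta|^{-1}\mu^{-1/2}$, which is the lower bound.
\end{proof}

\section{Conclusions}\label{sec:concl}
Under the stability and resolution conditions of \cite{MASZ}, the rate $\rho(kh)^{-1/2}$ cannot be improved by more than a logarithmic factor, either for the Richardson iteration or for GMRES. With the same channel, subdomains and hat functions, a small change of the coefficients, mesh and oversampling boundaries moves the asymptotic rate from $O(k^{-1})$ to $k^{-1+\gamma/2}$, up to logarithms. The local eigenvalues give no warning, since the retained and discarded ones are separated by the same large gap in both cases. What changes is the conditioning of the coarse basis: by \eqref{eq:gtilde}, $\kappa$ is at least $\epsilon^{-1}$ up to logarithms. Theorem~\ref{thm:upper} shows that control of $\kappa$ and $\rho_*$ is enough for a mesh-independent asymptotic rate. Both can be computed from eigenproblems on the coarse and local spaces.

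Our lower bounds are worst-case statements in exact arithmetic, on a domain that narrows as $k$ grows. They do not contradict the experiments in \cite{MASZ}, whose two-dimensional partitions of unity equal one on the interior of each subdomain. We do not know whether the factor can be paid at every step for such partitions, with cross points and $L^\infty$-coefficients, or on a fixed domain with a fully absorbing boundary.

\end{document}
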